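# Beyond the Forward Pass: Sublinear Exact Updates for DysonNet with Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** DysonNet, a neural quantum state introduced by Winter and Nunnenkamp, evaluates a spin flip in constant time against a frozen background. Accepted flips change that background. The existing sampler copes by relying on decaying kernels, and without decay it costs a full forward pass per proposal. We show that decay is unnecessary. For every fixed depth and width and for arbitrary convolution kernels, exact Metropolis updates cost $O(N^{1-\delta})$ amortized arithmetic operations, provided the proposal sites are drawn in advance. The exponent $\delta>0$ depends on the depth and is too small for practical use. For two layers swept in site order along a chain, an FFT algorithm costs $O(\sqrt N\log^2N)$ per proposal. We prove unconditionally that this is optimal among branch-free arithmetic algorithms, up to the logarithms. From three layers on, reductions from matrix multiplication, clique counting and cycle counting constrain further improvement.

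## I. Introduction

Training a neural quantum state requires amplitudes of configurations that differ by a few spins, both for sampling and for the local energy [2]. Winter and Nunnenkamp [1] designed DysonNet around this requirement. It alternates global convolutions with local nonlinearities. Their algorithm ABACUS evaluates one flip in $O(1)$ operations from *link tensors*, which describe propagation through a reference configuration.

The remaining cost lies in building these tensors and keeping them current. The screened typewriter sampler of Ref. [1] reuses them while the accepted flips interact weakly, so its advantage disappears for all-to-all kernels. The exact link constructions given there cover links through two convolutions, and longer links when the kernels have hierarchical low rank. Other fast update schemes use a finite receptive field [3] or a smooth pair interaction [4]. A Fourier layer with freely learned weights need have none of these properties. For such layers at general depth, we know of no earlier method that is polynomially faster than one forward pass per flip.

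We give such a method and study how far it can be improved (Table I). Its core is a statement about products of convolutions and diagonal matrices: a $B\times B$ submatrix, with $B$ a small power of $N$, costs polynomially less than $B$ passes through the network.

| Method | Restrictions | Cost per proposal |
|---|---|---|
| Screened sampler [1] | decay $r^{-\alpha}$, $\alpha>1$ | $O(N^{2/(2+\alpha)}\log N)$ |
| Screened sampler [1] | decay $r^{-\alpha}$, $\alpha<1$ | $O(N^{1-\alpha/3}\log N)$ |
| Forward pass | none | $O(N\log N)$ |
| **Theorem 3** | sites known in advance | $O(N^{1-\delta})$ |
| **Theorem 4(a)** | two layers, chain, site order | $O(\sqrt N\log^2N)$ |
| **Theorem 4(b)** | same, branch-free algorithms | at least $\mathrm{const}\cdot\sqrt N$ |

*Table I. Amortized cost at fixed depth and width. The last four rows allow arbitrary kernels.*

Several ingredients come from earlier work. Batching updates through a submatrix is familiar from determinant Monte Carlo [5] and from dynamic algorithms with look-ahead [6]. We split Fourier matrices into low-rank and sparse parts, following work on matrix rigidity [7–9]. Such splittings were recently used to speed up pattern matching [10]. We also use the rectangular matrix multiplication of Lotti and Romani [11]. The new step keeps a batch of vectors compressed *through every layer*, including the diagonal ones. Our square-root lower bound adapts the incompressibility argument of Frandsen, Hansen and Miltersen [12] to binary updates in a fixed order.

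## II. DysonNet: Updates on a moving background

The $N$ sites form a box of fixed dimension $\nu$, with open or periodic boundaries. A *convolution* is a matrix $G_{ij}=g(i-j)$. No condition is placed on $g$.

**Definition (DysonNet [1]).** *For $\sigma\in\{\pm1\}^N$, define activations with $d$ channels by*
$$h^{(0)}=b^{(0)}(\sigma),\qquad h^{(l)}=D^{(l)}(\sigma)\,G^{(l)}h^{(l-1)}+b^{(l)}(\sigma),\quad 1\le l\le L .$$
*Each $G^{(l)}$ is a convolution in each channel. The operator $D^{(l)}$ applies a $d\times d$ matrix at each site. This matrix and the local value of $b^{(l)}$ depend on a window of $W$ spins around the site. The amplitude is $\Psi=f(\Omega)$, where*
$$\Omega(\sigma)=A\,P\,G^f\sum_{l=0}^Lh^{(l)} .$$
*Here $G^f$ is a convolution, $P$ is mean pooling, and $A$ is a matrix of fixed size.*

The basic model of Ref. [1] has $b^{(0)}=E\sigma$ and $b^{(l)}=0$ otherwise. The extra terms allow local features to be injected. Throughout, $L,d,W,\nu$ are constants.

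*Cost model.* We count exact arithmetic operations over $\mathbb C$, with roots of unity available as constants. The local maps are polynomials in $W$ spins and cost $O(1)$. We assume the same of $f$.

*Update problem.* At step $t$ a site $j_t$ is proposed. The algorithm outputs $\Omega$ for the current configuration and for the configuration with $j_t$ flipped. Only then does it learn whether the flip is accepted. It has *look-ahead* $B$ if it knows the next $B$ sites. Random-scan and typewriter samplers can supply any look-ahead, because their sites do not depend on the state.

An algorithm is *branch-free* if its instructions and memory addresses depend only on the architecture, the lattice and the proposed sites. Weights, spins and decisions enter only as operands. This describes chains that run in lockstep and implement acceptance by masking. All algorithms below are branch-free.

## III. Batched ABACUS: Sublinear updates at every depth

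We first extend the ABACUS recurrence from one window to a scattered set. Fix a background $\sigma_0$ and a batch of $B$ sites. Let $J$ be the set of sites whose windows meet the batch, so $|J|=O(B)$. A subscript $0$ denotes evaluation at $\sigma_0$, and $\Delta$ denotes the change from $\sigma_0$. Put
$$\mathcal G^{(l,m)}=\big(D_0^{(l)}G^{(l)}\big)\cdots\big(D_0^{(m+1)}G^{(m+1)}\big),\qquad \mathcal G^{(m,m)}=I .$$
With $P_J$ the restriction to $J$, define the incident fields and link tensors
$$a^{(l)}=P_JG^{(l)}h_0^{(l-1)},\qquad \Lambda^{(l,m)}=P_JG^{(l)}\mathcal G^{(l-1,m)}P_J^\top,\qquad T^{(m)}=APG^f\sum_{l\ge m}\mathcal G^{(l,m)}P_J^\top .$$

**Proposition 1 (Batch recurrence).** *If $\sigma$ differs from $\sigma_0$ only at sites of the batch, then*
$$s^{(0)}=\Delta b^{(0)},\qquad s^{(l)}=\Delta b^{(l)}+\Delta D^{(l)}\Big(a^{(l)}+\sum_{m<l}\Lambda^{(l,m)}s^{(m)}\Big)\tag{1}$$
*defines vectors on $J$ with $\Omega(\sigma)=\Omega(\sigma_0)+\sum_mT^{(m)}s^{(m)}$.*

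*Proof.* Subtracting the two forward passes gives $\Delta h^{(l)}=D_0^{(l)}G^{(l)}\Delta h^{(l-1)}+s^{(l)}$. Here $s^{(l)}=\Delta b^{(l)}+\Delta D^{(l)}G^{(l)}h^{(l-1)}$ is supported on $J$. Hence $\Delta h^{(l)}=\sum_{m\le l}\mathcal G^{(l,m)}s^{(m)}$. Substitute this into $s^{(l+1)}$ and into $\Omega$. ∎

Equation (1) retains all scattering between flips and costs $O(B^2)$. The quantities $a^{(l)}$, $T^{(m)}$ and $\Omega(\sigma_0)$ require $O(1)$ forward and backward passes. The difficulty is $\Lambda$, since computing it column by column costs $O(BN\log N)$ and gains nothing. In Appendix A we prove the following.

**Theorem 2 (Submatrices of convolution products).** *For every $L$ and $c\in(0,1/3]$ there is $\delta>0$ with the following property. Given a product of at most $L$ convolutions interlaced with diagonal matrices, any prescribed $B\times B$ submatrix with $B=\Theta(N^c)$ can be computed in $O(BN^{1-\delta})$ operations.*

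This is less than the cost of writing down $B$ activations at a single layer. The proof expands the product into terms in which every layer either has polynomially reduced rank or is extremely sparse. The sparse layers are removed by expanding them into permutations. Between two low-rank layers, the vectors pass from one compressed space directly to the next. That map consists of small dense blocks, which are nearly free to apply to a large batch.

> **Algorithm 1: one batch**
> 1. Read the next $B=\lceil N^c\rceil$ sites, and take the current configuration as $\sigma_0$.
> 2. Compute $\Omega(\sigma_0)$, $a^{(l)}$ and $T^{(m)}$ by FFT.
> 3. Compute all $\Lambda^{(l,m)}$ by Theorem 2.
> 4. For each site in turn, evaluate the proposal by Eq. (1) and record the decision.

**Theorem 3 (Sublinear exact updates).** *Consider a DysonNet of fixed depth $L$ with arbitrary kernels.*

*(a) For every $c\in(0,1/3]$ there is $\delta=\delta(L,c)>0$ such that, with look-ahead $\lceil N^c\rceil$, the update problem is solved exactly in $O(N^{1-\delta})$ operations per proposal and $O(N^{1+c})$ memory. The cost includes set-up and is amortized over any run of at least $N^c$ proposals.*

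*(b) The amplitudes of all $N$ single-flip neighbors of a configuration can be computed in $O(N^{2-\kappa/L^7})$ operations, where $\kappa>0$ is an absolute constant.*

*Proof of (a).* Expanding the channel indices writes each $\Lambda^{(l,m)}$ in terms of $O(1)$ scalar products covered by Theorem 2. A batch therefore costs
$$O(N\log N+BN^{1-\delta}+B^3).$$
We may take $\delta<c$. Since $B^2=O(N^{2/3})$, the cost is then $O(BN^{1-\delta})$. This also bounds the memory. ∎

Part (b) is proved in Appendix A.4. Algorithm 1 follows exactly the trajectory of the ordinary Metropolis chain. A sweep and the off-diagonal part of a transverse-field local energy thus both cost polynomially less than $N^2$, whatever the phase.

## IV. Two layers: A square-root law

The benchmarks of Ref. [1] use $L=2$. At this depth we can determine the exponent for branch-free algorithms.

**Theorem 4 (Two-layer sweeps).** *Consider the update problem on a chain, with $L=2$ and proposals $1,2,\dots,N$.*

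*(a) For arbitrary kernels, a branch-free algorithm performs the sweep in $O(N^{3/2}\log^2N)$ operations, including set-up.*

*(b) Let $N=n(n+1)$, $d=2$ and $W=1$. Every branch-free algorithm that is correct for all kernels uses at least $\mathrm{const}\cdot N^{3/2}$ operations during the sweep, regardless of its memory and its arithmetic preprocessing.*

The proof is in Appendix C. Part (a) needs no fast matrix multiplication, and it improves the exponent of the screened sampler for every $\alpha<2$. Part (b) holds because the response to $\sqrt N$ consecutive flips can reveal a constant fraction of the $N$ kernel parameters. It assumes no complexity hypothesis. It does not cover screened samplers, which branch and need not output $\Omega$.

## V. Deeper networks: Limits on further improvement

At two layers, all single-flip amplitudes cost $O(N\log N)$ [1]. With one more layer, the same task contains matrix multiplication.

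**Theorem 5 (Reductions).** *Consider chains with $d=2$ and arbitrary kernels.*

*(a) Suppose a branch-free algorithm computes all $N$ single-flip values of $\Omega$ for $L=3$, $W=1$ in $C(N)$ operations. Then $n\times n$ matrices can be multiplied in $O(C(N)+n^2)$ operations for some $N=\Theta(n^2)$.*

*(b) Suppose that for $L=3$, $W=1$, any $N$ proposals at sites known in advance can be processed in $O(N^{2-\delta})$ operations including set-up, where $0<\delta\le1/2$. Then the 4-cliques of an $n$-vertex graph can be counted in $O(n^{4-2\delta})$ operations.*

*(c) Suppose that for one $\delta\in(0,1]$ and all fixed $L,W$, all single-flip values of $\Omega$ cost $O(N^{2-\delta})$. Then for every fixed $k\ge3$, the $k$-cycles of a cyclically $k$-layered digraph with $m$ edges can be counted in $O(m^{2-\delta/2})$ operations.*

The proof is in Appendix D. By (a), extending the log-linear local estimator of Ref. [1] exactly to arbitrary three-layer kernels would give matrix multiplication in $O(n^2\log n)$ operations. By (b), any polynomial saving in the three-layer update problem also beats exhaustive search for 4-cliques polynomially. By (c), a saving independent of depth in Theorem 3 would refute, through color-coding [13], the arithmetic version of the $k$-cycle hypothesis [14]. These are implications, and we do not assume that their conclusions are false.

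## VI. Conclusion

Translation invariance alone makes exact DysonNet updates polynomially cheaper than a forward pass, at every fixed depth, when the proposal sites are known in advance. For two-layer sweeps of a chain, the optimal branch-free cost is $N^{1/2+o(1)}$ per proposal.

The general-depth algorithm is an asymptotic result. Its constants are enormous, and we have not analyzed rounding errors. The optimal exponent at three layers remains open, as does the necessity of look-ahead.

## Appendix A: Proof of the submatrix theorem

Call a matrix *$s$-sparse* if each row and column has at most $s$ nonzero entries. Let $F_n$ be the Fourier matrix of order $n$. We use two tools.

**Rectangular multiplication [11].** *For every $\mu>0$ there is an integer $k\ge1$ such that an $n\times n$ matrix can be multiplied by an $n\times n^k$ matrix in $O(n^{k+1+\mu})$ operations.*

**Lemma 6 (Splitting).** *For every $\varepsilon\in(0,1)$ there is $\eta\ge\mathrm{const}\cdot\varepsilon^6$ such that, for all large $n$, $F_n=R+S$ with $\operatorname{rank}R\le n^{1-\eta}$ and $S$ being $n^\varepsilon$-sparse. The splitting can be computed in $n^{O(1)}$ operations.*

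The splitting of Dvir and Liu [8] reduces the rank by a subpolynomial factor. We need a polynomial factor, so Appendix B supplies a proof.

### 1. Kronecker form

Map the box with sides $n_1,\dots,n_\nu$ into the integers by $i\mapsto\sum_ai_a\prod_{b<a}2n_b$. Distinct difference vectors have distinct images, of absolute value below $2^\nu N$. For any $M\ge2^{\nu+1}N$, every convolution is therefore the restriction of an $M\times M$ circulant to one fixed index set. Extending the diagonal matrices by zero preserves the product on that set.

Let $K$ be a large constant, chosen last, and put $p=\lceil(2^{\nu+1}N)^{1/K}\rceil$. For large $N$ there are distinct primes $p_1,\dots,p_K\in[p,2p]$. Take $M=\prod_gp_g$. Then $N\le p^K\le M=O(N)$.

By the Chinese remainder theorem, circulants of order $M$ are diagonalized by $\Phi=\bigotimes_gF_{p_g}$, and $\Phi^{-1}=\overline\Phi/M$. After $O(N\log N)$ operations, the product has the form
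$$\mathcal M=C_\ell\Phi_\ell C_{\ell-1}\cdots C_1\Phi_1C_0,\qquad \ell\le2L,\tag{A1}$$
with diagonal $C_l$ and $\Phi_l\in\{\Phi,\overline\Phi\}$.

All decompositions of individual factors below concern matrices of order at most $2p$. They are independent of the weights and cost $p^{O(1)}$, which is $O(N)$ for large $K$. We also recall that a Kronecker product of such factors can be applied to a vector one factor at a time, at a cost of $O(p)$ per entry.

### 2. Products of narrow layers

Call $Y=\bigotimes_{g=1}^KX_g$, with $X_g$ of order $p_g$, *$(\varepsilon,\eta)$-narrow* if at least $\varepsilon K$ factors have rank at most $p^{1-\eta}$.

**Lemma 7.** *Given $\varepsilon,\eta\in(0,1)$ and $c\in(0,1/3]$, there are $0<\tau<\min(\varepsilon,c)$ and $K_0$ such that the following holds for all fixed $K\ge K_0$ and $m\ge0$. If the $Y_l$ are $(\varepsilon,\eta)$-narrow and the $C_l$ are diagonal, then a $B\times B$ submatrix of $C_mY_m\cdots C_1Y_1C_0$ with $B=\Theta(N^c)$ costs $O(BN^{1-\tau})$.*

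It is essential that $\tau$ does not depend on $K$.

*Proof.* The case $m=0$ is immediate. Take $k$ from the rectangular multiplication bound with $\mu=\eta/4$, and set
$$\gamma=\min\Big(\varepsilon,\frac c{8k}\Big),\qquad \tau=\frac{\eta\gamma}4,\qquad K_0=\frac8{\eta\gamma},\qquad t=\lfloor\gamma K\rfloor .$$
Then $t\ge\gamma K/2$, and so
$$\eta t\ge4,\qquad p^t=O(N^\gamma),\qquad p^{\eta t/2}\ge N^\tau.\tag{A2}$$

*Compression.* In layer $l$, choose a set $Q_l$ of exactly $t$ low-rank factors. Write each as $X_g=U_gV_g$ with inner dimension $\rho=\lfloor p^{1-\eta}\rfloor$, padding with zeros if needed. Then $Y_l=\mathcal U_lZ_l\mathcal V_l$, where
$$\mathcal U_l=\Big(\bigotimes_{g\in Q_l}U_g\Big)\otimes I,\qquad Z_l=I\otimes\bigotimes_{g\notin Q_l}X_g,\qquad \mathcal V_l=\Big(\bigotimes_{g\in Q_l}V_g\Big)\otimes I .$$
The space on which $Z_l$ acts has dimension $O(Np^{-\eta t})$. We propagate the $B$ requested unit vectors, storing them only in these spaces.

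*Entry and inner steps.* The vector $\mathcal V_1C_0e_j$ is a multiple of a Kronecker product of columns, and can be written down in $O(Np^{-\eta t})$ operations. Applying $Z_l$ costs $O(pNp^{-\eta t})$ per vector. By (A2), both costs are $O(N^{1-\tau})$.

*Junctions.* Consider $\mathcal V_{l+1}C_l\,\mathcal U_l$. Put $Q=Q_l\cup Q_{l+1}$ and $n_Q=\prod_{g\in Q}p_g=O(p^{2t})$. None of the three matrices changes a coordinate outside $Q$. Their product is therefore block diagonal with $M/n_Q$ blocks. Since $\rho/p_g\le p^{-\eta}$, each block has at most $n=\lfloor n_Qp^{-\eta t}\rfloor$ rows and columns.

Forming all blocks by ordinary multiplication costs
$$O(Mn_Q^2)=O(N^{1+4\gamma})=O(BN^{1-c/2}),$$
which is within budget. Next, $n^k=O(N^{2\gamma k})=O(N^{c/4})$, so $n^k\le B$ for large $N$. Split the $B$ vectors into groups of $n^k$ and use rectangular multiplication. One block is applied to all vectors in $O(Bn^{1+\mu})$ operations. The whole junction thus costs
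$$O\Big(\frac M{n_Q}\,B\;n_Qp^{-\eta t}\,p^{2t\mu}\Big)=O(BNp^{-\eta t/2})=O(BN^{1-\tau}).$$

*Exit.* A row of $C_m\mathcal U_m$ has at most $p^t$ nonzero entries. The $B^2$ requested outputs cost $O(B^2p^t)=O(BN^{c+\gamma})$, and $c+\gamma<1-\tau$. ∎

### 3. Separating narrow and sparse layers

One splitting is not enough, because the overhead from its sparse part can exceed the saving from its low-rank part. We use several splittings and find a gap between two consecutive scales.

*Scales.* Put $\varepsilon_1=1/2$ and proceed for $j=1,\dots,\ell+2$. By Lemma 6 there is $\eta_j>0$ such that, for large $p$, every factor $F=F_{p_g}$ or $\overline F_{p_g}$ satisfies
$$F=R_j+S_j,\qquad \operatorname{rank}R_j\le\tfrac12p^{1-\eta_j},\qquad S_j\text{ is }2p^{\varepsilon_j}\text{-sparse}.$$
Half the exponent in Lemma 6 suffices, and we may take the $\eta_j$ decreasing. Let $\tau_j$ be given by Lemma 7 for $(\varepsilon_j,\eta_j,c)$, and put
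$$\varepsilon_{j+1}=\tau_j/(4\ell)<\varepsilon_j .$$
None of these constants depends on $K$. Now fix $K$ above all the corresponding thresholds $K_0$.

*Levels.* Write $F=\sum_{i=0}^{\ell+2}X^{[i]}$, where
$$X^{[0]}=R_1,\qquad X^{[i]}=R_{i+1}-R_i=S_i-S_{i+1}\ \ (1\le i\le\ell+1),\qquad X^{[\ell+2]}=S_{\ell+2}.$$
Call $i$ the *level* of the piece. For every $1\le j\le\ell+2$:

- a piece of level below $j$ has rank at most $p^{1-\eta_j}$;
- a piece of level at least $j$ is $4p^{\varepsilon_j}$-sparse.

Expanding all factors in (A1) gives $(\ell+3)^{K\ell}=O(1)$ terms. Fix one of them.

*The gap.* Let $\mathcal N_j$ be the set of layers in which at least $\varepsilon_jK$ factors have level below $j$. Since the $\varepsilon_j$ decrease,
$$\mathcal N_1\subseteq\mathcal N_2\subseteq\dots\subseteq\mathcal N_{\ell+2}\subseteq\{1,\dots,\ell\}.$$
Hence $\mathcal N_j=\mathcal N_{j+1}$ for some $j\le\ell+1$. The layers in $\mathcal N_j$ are $(\varepsilon_j,\eta_j)$-narrow. In every other layer, all but at most $\varepsilon_{j+1}K$ factors are $4p^{\varepsilon_{j+1}}$-sparse.

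*Removing the sparse layers.* By König's edge-coloring theorem, an $s$-sparse square matrix is a sum of at most $s$ matrices of the form diagonal times permutation. Apply this to each factor of a layer outside $\mathcal N_j$, using $s=2p$ for the exceptional factors. The layer becomes a sum of at most
$$(2p)^{\varepsilon_{j+1}K}(4p^{\varepsilon_{j+1}})^K=O(N^{2\varepsilon_{j+1}})$$
matrices $C\,\Pi$, with $C$ diagonal and $\Pi=\bigotimes_g\Pi_g$ a Kronecker product of permutations. Expanding all such layers gives $O(N^{2\ell\varepsilon_{j+1}})=O(N^{\tau_j/2})$ products.

In each product, move the permutations to the left. Passing a diagonal matrix only permutes its entries. A narrow layer absorbs the permutation and stays narrow, because
$$\Big(\bigotimes_gX_g\Big)\Pi=\bigotimes_gX_g\Pi_g .$$
A permutation that reaches the left end relabels the requested rows. After $O(N)$ operations to merge adjacent diagonals, the product has the form of Lemma 7.

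*Complexity.* The fixed term costs $O(N^{\tau_j/2}\cdot BN^{1-\tau_j})$. Summing over the $O(1)$ terms proves Theorem 2 with $\delta=\min_j\tau_j/2$. ∎

### 4. Proof of Theorem 3(b)

By Proposition 1 with batches of one site, it suffices to compute $O(N)$ prescribed entries of $O(1)$ products (A1). Put $\varepsilon=1/(4\ell)$. Split each factor once, into a part of rank at most $p^{1-\eta}$ and a $2p^\varepsilon$-sparse part, with $\eta\ge\mathrm{const}\cdot\varepsilon^6$. Take $K\ge2/(\varepsilon\eta)$ and expand into $2^{K\ell}$ terms.

Suppose some layer of a term contains at least $\varepsilon K$ low-rank parts. It then factors as $\mathcal U\mathcal V$, with both matrices Kronecker products and inner dimension $r=O(N^{1-\varepsilon\eta})$. Propagate the $r$ columns of $\mathcal U$ through the later layers and the $r$ rows of $\mathcal V$ through the earlier ones. Each required entry is now an inner product of length $r$. The total cost is $O(rNp)=O(N^{2-\varepsilon\eta/2})$.

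Otherwise every layer is $O(N^{2\varepsilon})$-sparse. Each column of the product is a sum over $O(N^{1/2})$ paths, so the whole term costs $O(N^{3/2})$.

Since $\varepsilon\eta\ge\mathrm{const}\cdot L^{-7}$, the claim follows. ∎

## Appendix B: Proof of the splitting lemma

The proof uses the polynomial method of Refs. [7]. With $\zeta=e^{\pi i/n}$, we have $\zeta^{2xy}=\zeta^{x^2}\zeta^{-(x-y)^2}\zeta^{y^2}$. Thus $F_n$ is a Toeplitz matrix up to diagonal scalings, and it suffices to split Toeplitz matrices.

Let $H$ be the binary entropy. Choose $\beta\in(0,1/2)$ of order $\varepsilon/\log(2/\varepsilon)$ with $H(\beta)\le\varepsilon/4$, and put $\theta=\beta^2/128$.

Write $[q]=\{0,\dots,q-1\}$. A *cube of side $q$* is a matrix indexed by $x,y\in[q]^k$ whose entries depend only on $x-y\in\mathbb Z^k$. For even $q$, halving every coordinate range divides it into $2^k\times2^k$ blocks, each a cube of side $q/2$. Call a block *far* if its row and column halves agree in at most $\beta k$ coordinates. Each block row and block column contains at most $2^{H(\beta)k}$ far blocks.

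**Claim.** *For even $q\ge1/\theta$ there is a subspace $\mathcal S_q$ of dimension at most $3e^{-2\theta^2k}q^k$ such that every cube of side $q$ equals $X_1+X_2+X'$. Here the columns of $X_1$ and the rows of $X_2$ lie in $\mathcal S_q$. The far blocks of $X'$ are cubes, and its other blocks vanish.*

*Regular points.* Let $u(a)=|a-(q-1)/2|$. Call $x$ *regular* if $\sum_iu(x_i)\le(\frac14+\theta)qk$ and at most $\beta k/4$ coordinates have $u(x_i)<\beta q/32$.

For uniform $a\in[q]$, the value $u(a)$ is uniform on $\{\frac12,\frac32,\dots,\frac{q-1}2\}$. It has mean $q/4$ and lies below $\beta q/32$ with probability at most $\beta/8$. By Hoeffding's inequality, the fraction of irregular points is at most $e^{-8\theta^2k}+e^{-\beta^2k/32}\le2e^{-2\theta^2k}$.

Let $x,y$ be regular, with $(x,y)$ in a block that is not far. Every coordinate satisfies $|x_i-y_i|\le u(x_i)+u(y_i)$. In at least $\beta k/2$ coordinates, $x_i$ and $y_i$ lie in the same half and both have $u\ge\beta q/32$. There the inequality has slack at least $\beta q/16$. Hence
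$$\|x-y\|_1\le\big(\tfrac12+2\theta-\tfrac{\beta^2}{32}\big)qk=\big(\tfrac12-2\theta\big)qk=:\varrho.\tag{B1}$$

*The subspace.* Let $\mathcal S_q$ be spanned by the unit vectors at irregular points and by the polynomials of total degree at most $\varrho$ on $[q]^k$. Individual degrees can be reduced below $q$ without increasing the total degree. The polynomials therefore contribute dimension at most
$$\#\Big\{a\in[q]^k:\sum_ia_i\le\varrho\Big\}\le e^{-2\theta^2k}q^k .$$
This is again Hoeffding's inequality, since $(q-1)k/2\ge\varrho+\theta qk$.

*Interpolation.* List the integers in $(-q,q)$ as $z_0,z_1,z_2,\ldots=0,1,-1,\ldots$, so that $z$ has index at most $2|z|$. For multi-indices $a\in[2q-1]^k$ with $\sum_ia_i\le2\varrho$, consider the Newton polynomials
$$\prod_i\prod_{j<a_i}(\xi_i-z_j).$$
At the node $(z_{b_1},\dots,z_{b_k})$, such a polynomial vanishes unless $a\le b$ coordinatewise, and it is nonzero when $a=b$. The interpolation system is thus triangular. So some polynomial $\pi$ of degree at most $2\varrho$ agrees with the kernel of the cube at all differences of $\ell_1$-norm at most $\varrho$.

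Every monomial of $\pi(x-y)$ has degree at most $\varrho$ in $x$ or in $y$, so it can be assigned to $X_1$ or $X_2$. Subtracting $\pi(x-y)$ from the cube leaves another cube. Let $X'$ consist of its far blocks. By (B1), its other nonzero entries lie in irregular rows or columns, and these are assigned to $X_1$ or $X_2$ as well. This proves the claim.

*Iteration.* Put $m_0=\lceil\log_2(1/\theta)\rceil$ and $m=\lceil4m_0/\varepsilon\rceil$. Extend the Toeplitz matrix to the smallest order $n'=2^{mk}\ge n$, so that $n'\le2^mn$. In base-$2^m$ digits it is a cube of side $2^m$. Apply the claim, then apply it to every remaining nonzero block, and continue until the side is $2^{m_0}$.

All blocks of one stage use the same subspace $\mathcal S_q$. The columns of all parts $X_1$ therefore lie in the direct sum of one copy of $\mathcal S_q$ per block row, and the analogous statement holds for $X_2$. One stage thus removes a matrix of rank at most $6e^{-2\theta^2k}n'$.

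The total rank removed is at most $6m\,e^{-2\theta^2k}n'$, which is at most $n^{1-\theta^2/m}$ for large $n$. The final remainder has at most
$$2^{H(\beta)km}\,2^{m_0k}\le(n')^{\varepsilon/2}\le n^\varepsilon$$
nonzero entries in each row and column. Restrict both parts to order $n$ and take $\eta=\theta^2/m$. This is of order $\varepsilon^5/\log^5(2/\varepsilon)$, hence at least $\mathrm{const}\cdot\varepsilon^6$. Every step is linear algebra of polynomial size. ∎

## Appendix C: Proof of the square-root law

### 1. Upper bound

Use Proposition 1 with batches of $B=\lceil\sqrt N\rceil$ consecutive sites, so that $J$ is an interval. The forward and backward passes cost $O(N^{3/2}\log N)$ over the sweep.

The links $\Lambda^{(1,0)}$ and $\Lambda^{(2,1)}$ are Toeplitz blocks and are applied in $O(B\log B)$ operations. A proposal changes $O(1)$ entries of $s^{(0)}$, so $\Lambda^{(2,0)}s^{(0)}$ is updated in $O(B)$ operations once $\Lambda^{(2,0)}$ is known. It remains to supply this link at the start of each batch.

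For a pair of channels and an offset $r$, its $(i,i+r)$ entry is
$$\sum_jg^{(2)}(i-j)\,g^{(1)}(j-i-r)\,D^{(1)}_j .$$
As observed in Ref. [1], this is a convolution of $D^{(1)}$ with a kernel that depends only on the weights and on $r$. There are $O(B)$ offsets. We maintain each convolution by the online method of Refs. [15].

First compute it for the initial configuration, and give each batch a copy of the entries it needs. Process a range of batches recursively:

1. Process the first half.
2. Add the effect of the changes of $D^{(1)}$ made in the first half to the copies held by the second half.
3. Process the second half.

Step 2 is one Toeplitz product whose size is proportional to the length of the range. Each batch's changes reach each later batch exactly once. The cost is $O(N\log^2N)$ per offset and $O(N^{3/2}\log^2N)$ in total. ∎

### 2. Lower bound

Put $y_j=(1+\sigma_j)/2$ and $Y=\operatorname{diag}(y)$. For any scalar convolutions $G_1,\dots,G_L$, the function
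$$N\Omega=\mathbf 1^\top YG_L\,YG_{L-1}\cdots YG_1\sigma\tag{C1}$$
is realized by a DysonNet with $d=2$ and $W=1$. The computation runs in channel one, the last vertex moves it to channel two, and $A$ reads channel two. We take $G^f=I$.

Let $L=2$ on the ring $\mathbb Z_N$, with $N=n(n+1)$. Let $G_1$ sum over residue classes modulo $n$. Let $G_2$ have a kernel $g$ whose values $g(r)$, $n\le r\le N-n$, are independent indeterminates and whose other values are zero. Then
$$N\Omega=\sum_{i,j}\ \sum_{j'\equiv j\ (\mathrm{mod}\ n)}y_i\,g(i-j)\,y_j\,\sigma_{j'} .\tag{C2}$$

*Response of one segment.* Consider the proposals $1,\dots,n$. Take the background in which $y_j=1$ exactly at the multiples of $n+1$. None of these lies in the segment. For $Z\subseteq\{2,\dots,n-1\}$, let $\phi(Z)$ be the value of (C2) after the sites in $Z$ are flipped. For distinct $a,b$ in this range, we claim that
$$\phi(\{a,b\})-\phi(\{a\})-\phi(\{b\})+\phi(\varnothing)=2g\big(a-(n+1)b\big)+2g\big(b-(n+1)a\big).\tag{C3}$$

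Only terms containing both sites contribute. Since $a\not\equiv b\pmod n$, the indices $j,j'$ cannot cover both, so $i\in\{a,b\}$. Suppose $i=a$, which forces $j\equiv b\pmod n$. The choice $j=b$ contributes nothing, because $g(a-b)=0$. Any other such $j$ lies outside the segment and has $y_j=1$ only if $j=(n+1)b$. Then $j'=b$, and $\sigma_b$ changes by $2$. This gives the first term of (C3). The case $i=b$ gives the second.

The integers $(n+1)b-a$ are distinct for distinct ordered pairs and lie in $[n,N-n]$. The right-hand sides of (C3) are therefore $\binom{n-2}2$ algebraically independent linear forms in $g$.

*Counting reads.* A branch-free algorithm reads the same cells during the segment whatever the decisions are. We count an output instruction as a read. Let $\psi_1,\dots,\psi_r$ be the contents of these cells when the segment begins. For the chosen background they are rational functions of $g$.

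Under every sequence of decisions, all outputs during the segment lie in the field $\mathbb C(\psi_1,\dots,\psi_r)$. Each $\phi(Z)/N$ is output under some sequence, so this field contains all the forms (C3). Comparing transcendence degrees gives $r\ge\binom{n-2}2$. An instruction reads at most two cells, so the segment takes at least $\frac12\binom{n-2}2$ instructions.

*The whole sweep.* The argument applies to each of the $n+1$ consecutive segments, by translating the background and rejecting all earlier proposals. The number of instructions in a segment does not depend on the spins. The bounds therefore add, even though they use different backgrounds. The total is at least $\frac{n+1}2\binom{n-2}2$, which is of order $N^{3/2}$. ∎

## Appendix D: Proofs of the reductions

### 1. Matrix multiplication and 4-cliques

Let $\Gamma$ be a symmetric $n\times n$ matrix with zero diagonal. Choose integers $x_1,\dots,x_n$ of size $O(n^2)$ whose differences $x_a-x_b$, $a\ne b$, are all distinct [16]. Take an even $N=\Theta(n^2)$ with $N\ge2n^2$ and $N>2\max|x_a-x_b|$. On $\mathbb Z_N$, set
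$$g(x_a-x_b)=\Gamma_{ab},\qquad g(N/2)=-\sum_{a,b}\Gamma_{ab},$$
and $g=0$ elsewhere. Then $G\mathbf 1=0$, so $G\sigma=2Gy$.

Use this kernel in all three layers of (C1). Let $y$ be the indicator of $\{x_a:a\in S\}$, and let $X$ be the restriction of $\Gamma$ to $S$. Then $N\Omega=2w(S)$, where $w(S)=\mathbf 1^\top X^3\mathbf 1$ is the total weight of walks $(v_0,v_1,v_2,v_3)$ in $S$.

A vertex can repeat only at positions $(0,2)$, $(1,3)$ or $(0,3)$. For $a\in S$, inclusion–exclusion gives
$$w(S)-w(S\setminus\{a\})=2(X^3\mathbf 1)_a+2(X\mathbf 1)_a(X^2\mathbf 1)_a-2(X^2)_{aa}(X\mathbf 1)_a-(X^3)_{aa}.$$
The first three terms on the right cost $O(n^2)$ for all $a$ together. The single-flip values therefore determine $\operatorname{tr}X^3$ with $O(n^2)$ further operations.

For (a), take $S$ to be all vertices, and let $\Gamma$ be the symmetric tripartite matrix built from three square matrices $U,V,Z$. Then $\operatorname{tr}\Gamma^3=6\operatorname{tr}(UVZ)$. By the Baur–Strassen theorem [17], all partial derivatives of a function cost at most a constant times as much as the function. The derivatives with respect to $Z$ give $UV$.

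For (b), let $\Gamma$ be the adjacency matrix of the graph. For each vertex $v$, pass twice through $x_1,\dots,x_n$. In the first pass, choose the decisions so that $S$ becomes the neighborhood of $v$. In the second, reject every proposal and recover $\operatorname{tr}X^3$. The sum of these traces is $24$ times the number of 4-cliques. This uses $2n^2\le N$ proposals and $O(n^3)$ further operations, for a total of $O(n^{4-2\delta})$. ∎

### 2. Cycles

Delete isolated vertices. The number of cycles is $\operatorname{tr}(\Gamma_k\cdots\Gamma_1)$, where $\Gamma_i$ is the adjacency matrix from layer $i$ to the next. Put $r=\lceil4/\delta\rceil$ and $q=\lceil(m+1)^{1/r}\rceil$, and pad all matrices to order $q^r$. We factor them by routing, in the spirit of Ref. [18].

*Sparse matrices.* Order the edges of $\Gamma_i$ by their tails, so that the edges leaving $v$ occupy an interval $[a_v,b_v)$. The map that copies each vertex value to its outgoing edges is $\Sigma(Q-Q')$. Here $\Sigma$ is the prefix-sum convolution, and $Q,Q'$ are partial permutations sending each vertex with outgoing edges to $a_v$ and $b_v$ respectively.

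The matrix $\Gamma_i$ is this map, followed by a reordering of the edges by head, followed by the transpose of the analogous map for heads. The desired trace is thus a signed sum of $4^k$ traces of products of $\Sigma$, $\Sigma^\top$, permutations and diagonal $0/1$ masks.

*Permutations.* Every permutation of $[q]^r$ is a product of $2r-1$ permutations that each change one digit, and these can be found in near-linear time [19]. Such a factor has the form $x\mapsto x+e(x)q^i$ with $|e(x)|<q$.

Introduce a second coordinate $u\in[2q]$ and keep the data at $u=0$. The factor is implemented in four steps:

1. A convolution copies $(x,0)$ to every $(x,u)$.
2. A mask keeps $u=q+e(x)$.
3. A convolution applies all offsets $((u-q)q^i,-u)$ with $u\in[2q]$.
4. A mask keeps $u=0$.

Flatten to a chain by $(x,u)\mapsto x+2q^ru$, with the masks vanishing on unused sites. Each trace is now a sum of diagonal entries of a product
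$$\mathcal M=G_\ell Y_{\ell-1}G_{\ell-1}\cdots Y_1G_1$$
of order $O(m^{1+1/r})$, with $\ell=O(kr)$ and $0/1$ masks $Y_l$.

*Encoding in spins.* Replace site $x$ by a cell with occupation pattern
$$1,\,1,\,0,\,z_x,\,0,\,(Y_1)_{xx},\,0,\,\dots,\,(Y_{\ell-1})_{xx},\,0,$$
and dilate the kernels by the cell length. Two adjacent ones occur only at the start of a cell. A local map with $W=O(\ell)$ can therefore output any chosen bit of the cell at its first site, and zero at the other sites.

Begin with an identity convolution and the mask $z$. Continue with $G_1,Y_1,\dots,G_\ell$, and finish with the mask $z$. With two channels as in (C1), this network has $N\Omega=z^\top\mathcal Mz$. Starting from $z=0$, a flip of $z_x$ gives $N\Omega=\mathcal M_{xx}$.

Since $N=O(m^{1+1/r})$, the assumed algorithm counts the cycles in $O(m^{(1+1/r)(2-\delta)})=O(m^{2-\delta/2})$ operations. ∎
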